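# The Quadratic Price of Reducing Reinforcement Learning to a Fixed Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Tachet des Combes, Boots and Gordon reduced reinforcement learning (RL) to an online problem whose loss is estimated from single transitions and moves with the learner's decisions. We ask what is lost if the loss may not move. We allow *any* decision set, *any* loss on single transitions, and *any* rule for extracting a policy, provided that small excess risk implies a near-optimal policy. For $S$ states and $2\le A\le S$ actions sampled equally often, at a small constant accuracy and a logarithmic horizon, the best such reduction needs $\tilde\Theta(S^2A^2)$ samples. This is the square of what RL needs. With two actions and adaptive access to a generative model, every fixed loss still needs $\Omega(S^{3/2})$ samples, against $\tilde O(S)$ for the online reduction. The lower bounds hold on sparse models, where a loss on *pairs* of transitions restores the linear rate.

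## 1 INTRODUCTION

A reduction lets one solve RL with tools built for another problem. Its usefulness depends on whether that problem is as easy as RL itself.

Cheng et al. [1] gave a reduction to single-player online learning in which average regret bounds the suboptimality of a policy. It yields a sample complexity linear in the number of state-action pairs (see also [2]), which is optimal in that parameter [3]. Its loss has two notable properties: it is an expectation over single transitions, and it depends on the learner's current decision.

In this work we ask whether the second property is needed. Without it the loss would be the same in every round, regret would become excess risk, and RL would reduce to ordinary statistical learning. We show that such reductions exist, but that all of them are polynomially less efficient. The table gives the sample costs at a small constant accuracy and a logarithmic horizon, for $2\le A\le S$.

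| Loss | Equal samples per pair | Generative model, $A=2$ |
|---|---|---|
| Moving, one transition | $\tilde O(SA)$ on sparse models | $\tilde O(S)$ [1, 2] |
| **Fixed, one transition** | $\tilde\Theta(S^2A^2)$ | $\Omega(S^{3/2})$ and $\tilde O(S^2)$ |
| Fixed, two transitions | $\tilde O(SA)$ on sparse models | $\tilde O(S)$ on sparse models |

Both lower bounds hold on sparse models, and the upper bound in the middle row holds for all models.

The lower bounds come from revealing the transition model piece by piece. Each time this changes the optimal policy, the minimal risk must bend by a fixed amount. We construct models in which the policy changes $\Omega(SA)$ times, and show that a learner pays for all of this curvature.

Earlier negative results for losses in RL concern particular objectives. The sampled Bellman residual is biased unless each transition is drawn twice [4, 5], which motivated min-max formulations [6]. Several model-learning losses fail in stochastic environments [7, 8]. For general surrogate losses, there are lower bounds on the dimension of convex surrogates [9] and on the regret transfer of smooth ones [10]. The closest measure of cost to ours is that of Osokin et al. [11], who count the stochastic gradient steps needed before a given surrogate's guarantee applies. Our bounds cover every loss and every learner, with no assumption on convexity, smoothness or dimension. To our knowledge, no sample complexity lower bound of this kind was known for tabular RL.

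The matching upper bound uses a new convex loss. It builds on an idea of Błasiok et al. [12]: a penalized loss minimizer passes any test whose failure would supply a cheap improvement.

## 2 SETUP & PRELIMINARIES

We consider a Markov decision process with $S$ states, $A$ actions, $K=SA$ state-action pairs, discount $\gamma$ and horizon $H=1/(1-\gamma)$. The reward $r\in[0,1]^K$ and the initial distribution $p$ are known. The kernel $P\in\mathbb R^{K\times S}$ is unknown and lies in a known class $\mathcal C$. A class is *sparse* if it consists of all kernels supported on a given graph with at most three successors per pair.

As in [1], values are normalized: $V^\pi(s)=(1-\gamma)\mathbb E\sum_t\gamma^tr(s_t,a_t)\in[0,1]$, with vector form $v^\pi$. A policy is $\epsilon$-optimal if $V^\pi(p)\ge V^*(p)-\epsilon$.

We use two sampling models. In *parallel sampling* [13], the learner gets $m$ next states for each pair, so $mK$ samples in total. With a *generative model*, it chooses each queried pair adaptively.

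### 2.1 The Online Reduction

Let $E\in\mathbb R^{K\times S}$ map each pair to its state. The advantage function, the balance function and the Lagrangian are

$$a_v=r+H(\gamma P-E)v,\qquad b_\mu=p+H(\gamma P-E)^\top\mu,$$

$$\mathcal L(v,\mu)=p^\top v+\mu^\top a_v=r^\top\mu+b_\mu^\top v .$$

A decision is $x=(v,\mu)$, where $v\in[0,1]^S$ and $\mu$ is a distribution over pairs. Its policy is $\pi_\mu(a|s)\propto\mu(s,a)$. The loss in round $t$ is $F(x_t,\cdot)$, where $F(x,x')=\mathcal L(v',\mu)-\mathcal L(v,\mu')$.

The residual $r_{ep}(x)=\max_{x'}-F(x,x')$ of the average decision equals the average regret. Writing $\mu^*$ for the optimal occupancy measure, the reduction of [1] rests on the identities

$$\mathcal L(v^{\pi_\mu},\mu)=V^{\pi_\mu}(p),\qquad \mathcal L(v,\mu^*)=V^*(p).\tag{1}$$

They give $V^*(p)-V^{\pi_\mu}(p)\le r_{ep}(x)$. With a generative model, mirror descent then finds an $\epsilon$-optimal policy from $\tilde O(KH^2/\epsilon^2)$ samples [1, Theorem 2]. Jin and Sidford [2] obtain this rate for the expected residual, with a slightly larger box for $v$.

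### 2.2 Fixed Losses

The loss stops moving, up to an additive constant, when $F(x,x')=f(x')-f(x)$. The residual is then the excess risk of $f$.

**Definition 1.** A *fixed loss* consists of a set $\mathcal X$, a real function $\ell(x;s,a,s')$, and a policy $\pi_x$ for each $x\in\mathcal X$. Its risk and excess risk are

$$f_P(x)=\sum_{s,a}\mathbb E_{s'\sim P(\cdot|s,a)}\,\ell(x;s,a,s'),\qquad e_P(x)=f_P(x)-\inf_{\mathcal X}f_P,$$

where the infimum is assumed finite.

- The loss is *$\epsilon$-calibrated* on $\mathcal C$ if, for all $P\in\mathcal C$ and $x\in\mathcal X$, $e_P(x)\le1$ implies that $\pi_x$ is $\epsilon$-optimal for $P$.
- Its *cost* is the least $n$ such that some learner, using at most $n$ samples, returns $\hat x\in\mathcal X$ with $\mathbb E\,e_P(\hat x)\le1/4$ for all $P\in\mathcal C$.

The threshold $1$ only sets the scale of $\ell$. Regularizers and weights on pairs can be absorbed into $\ell$, and everything may depend on $r,p,\gamma,\epsilon$ and $\mathcal C$. Lower bounds on the cost also apply to regret, since a uniformly random iterate has expected excess risk equal to the average regret.

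The cost is the sample size at which the reduction's guarantee takes effect. A particular minimizer may give a good policy sooner, but proving this requires an argument outside the reduction.

### 2.3 The Classic Candidates

The sampled squared Bellman residual is biased by a variance term [4], so it is not calibrated in general.

The log-loss of a transition model is calibrated after rescaling, because its excess risk is a sum of KL divergences over all rows. The standard estimate of that sum is $O(KS/m)$, which gives a cost of $S^3A^2\,\mathrm{poly}(H/\epsilon)$. We will see that one factor of $S$ can be saved, and no more under parallel sampling.

## 3 A MARTINGALE VIEW

Fix an $\epsilon$-calibrated loss and a polytope of kernels inside $\mathcal C$. All kernels in this section lie in that polytope. Define

$$G(P)=-\inf_x f_P(x).$$

Since $f_P(x)$ is linear in $P$, the function $G$ is convex, and hence bounded on the polytope. For any $x$ and any random kernel $\tilde P$ with mean $P$, linearity gives

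$$\mathbb E\,e_{\tilde P}(x)=e_P(x)+\mathbb E\,G(\tilde P)-G(P).\tag{2}$$

Reading the Jensen gap $\mathbb E\,G(\tilde P)-G(P)$ as a value of information is classical [14]. We bound it from below by calibration and from above by learnability.

### 3.1 Policy Changes Force Curvature

Two kernels *conflict* if no policy is $\epsilon$-optimal for both.

**Lemma 1.** *For any martingale of kernels $P_0,\dots,P_T$,*

$$\mathbb E\,G(P_T)-\mathbb E\,G(P_0)\ge\sum_{t<T}\Pr[P_t\text{ and }P_{t+1}\text{ conflict}].$$

*Proof.* Condition on the past at time $t$, and choose $x$ with $e_{P_t}(x)\le\tau\le1$. Then $\pi_x$ is $\epsilon$-optimal for $P_t$, so a conflict implies $e_{P_{t+1}}(x)>1$. By (2), the conditional Jensen gap is at least the conditional probability of a conflict, minus $\tau$. Let $\tau\to0$ and sum over $t$. ∎

### 3.2 Curvature Costs Samples

**Lemma 2.** *Draw $\tilde P$ from a prior, and let $\bar P$ be its mean given the learner's data and internal randomness. Then $\mathbb E\,e_{\tilde P}(\hat x)\ge\mathbb E\,G(\tilde P)-\mathbb E\,G(\bar P)$.*

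*Proof.* Apply (2) conditionally and use $e_{\bar P}(\hat x)\ge0$. ∎

Our kernels are built from *coins*, that is, $\pm1$ variables with unknown means $z\in[-1,1]^c$. Each row depends affinely on at most one mean. We write $G(z)$ for $G(P_z)$ and $e_z$ for $e_{P_z}$.

**Lemma 3.** *Let $Y$ be uniform on $\{\pm\frac12\}^c$. If the learner's data can be simulated from $M$ tosses of each coin, then*

$$\sup_z\mathbb E\,e_z(\hat x)\ge\frac{\mathbb E\,G(Y)-G(0)}{M+2}.$$

*Proof.* Draw $Z$ uniformly from $[-1,1]^c$ and give the learner all the tosses. For each coin, the number $k$ of outcomes $+1$ is uniform on $\{0,\dots,M\}$, and the posterior mean is $(2k-M)/(M+2)$.

These values are the midpoints of the $M+1$ equal subintervals of $[-\lambda,\lambda]$, where $\lambda=\frac{M+1}{M+2}$. So the vector $\bar Z$ of posterior means has the law of a conditional expectation of $\lambda Z$. By convexity,

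$$\mathbb E\,G(\bar Z)\le\mathbb E\,G(\lambda Z)\le\lambda\,\mathbb E\,G(Z)+(1-\lambda)G(0).$$

By Lemma 2, the average excess risk is at least $(\mathbb E\,G(Z)-G(0))/(M+2)$. Finally, the mean of $Z$ given its signs has the law of $Y$, so $\mathbb E\,G(Z)\ge\mathbb E\,G(Y)$. ∎

Together, Lemmas 1 and 3 say that $T$ policy changes force $\Omega(T)$ samples *per pair*.

## 4 THE LOWER BOUNDS

Our main result is that the number of policy changes can be proportional to the number of pairs.

**Theorem 1.** *Let $S\ge40$, $2\le A\le S$, $H\ge2\lceil\log_AS\rceil+6$ and $\epsilon\le10^{-6}$. There are $r$, $p$ and a sparse class on which every $\epsilon$-calibrated fixed loss has cost $\Omega(S^2A^2)$ under parallel sampling.*

The bound therefore also holds for the class of all kernels. When $A$ is a fixed power of $S$, a constant horizon suffices.

### 4.1 The Hard Models

There are two absorbing states, *win* and *lose*. The reward is $1$ at win and $0$ elsewhere. Unused states and unspecified actions lead to lose.

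**Arms.** An arm with coins $(u,w)$ has seven states: an entry and six tossing states. From the entry, action 1 moves to one of two branches with equal probability.

- The first branch tosses coin $u$ twice and wins if the outcomes agree.
- The second branch tosses coin $w$ twice and wins if they differ.

Each toss is made by action 1. A branch uses one state for its first toss and two for its second, to remember the first outcome. We call $u^2-w^2$ the arm's *score*. The optimal value of its entry is

$$\gamma^3\left(\tfrac12+\tfrac14(u^2-w^2)\right).\tag{3}$$

Starting from $u=w=0$, revealing $u=\pm\frac12$ raises the score to $\frac14$. Then revealing $w=\pm\frac12$ returns it to $0$. Both are martingale steps, yet the score rises and falls with certainty.

**The selector.** Let $N=\lfloor S/20\rfloor\ge2$ and $d=\lceil\log_AN\rceil$. From the initial state, a deterministic $A$-ary tree of depth $d$ leads to the entries of $N$ arms. It has at most $N+d\le2N$ internal states. The assumption on $H$ gives $\gamma^{d+3}\ge\frac12$.

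An arm *leads* if the optimal value of its entry exceeds that of each other selectable arm by more than $4\epsilon$. An $\epsilon$-optimal policy must enter a leading arm with probability above $\frac12$. Hence **kernels with different leading arms conflict**.

### 4.2 Proof of Theorem 1

The arms above allow about $N$ policy changes. To gain a factor of $A$, we let the actions choose among different sets of coins.

Let $B=\min\{A,N\}$ and $\theta=1/40$. Add $B$ further arms, called *switches*, with coins $(u_g,w_g)$ for $g\le B$. These are not attached to the selector.

Now modify the tossing states of each selectable arm $j\le N$. With probability $1-\theta$, action $g\le B$ moves to the entry of switch $g$. With probability $\theta$, it performs the usual toss with coin $u_{g,j}$ or $w_{g,j}$, according to the branch.

The model has at most $16N+2\le S$ states. Each pair has at most three successors, and each coin governs three rows.

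Start with all means equal to $0$, and reveal the coordinates of $Y$ in the following order. For $g=1,\dots,B$:

1. Reveal $u_g$.
2. For $j=1,\dots,N$: reveal $u_{g,j}$, record the current kernel as $P_{g,j}$, and reveal $w_{g,j}$.
3. Reveal $w_g$.

This is a martingale from the kernel with $z=0$ to $P_Y$.

In $P_{g,j}$, switch $g$ has score $\frac14$ and all other switches have score $0$. Since $(1-\theta)\gamma^3/16>\theta$, action $g$ is optimal at every tossing state of every selectable arm. The optimal entry value of arm $j'$ is therefore

$$C+\tfrac14\gamma^3\theta^2\,(u_{g,j'}^2-w_{g,j'}^2),$$

where $C$ does not depend on $j'$. Arm $j$ exceeds the others by $\gamma^3\theta^2/16\ge1/51200>4\epsilon$, so it leads.

Consecutive recorded kernels thus conflict, and Lemma 1 gives $\mathbb E\,G(Y)-G(0)\ge BN-1$.

The data from $m$ samples per pair can be simulated from $3m$ tosses per coin. By Lemma 3, a learner with expected excess risk at most $\frac14$ satisfies

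$$\frac14\ge\frac{BN-1}{3m+2}.$$

Hence $m\ge BN/2=\Omega(SA)$, and the cost is $mK=\Omega(S^2A^2)$. ∎

### 4.3 Generative Models

The algorithm of [1] samples adaptively. An adaptive learner could likewise spend its samples on the rows where $G$ bends. This does not remove the separation.

**Theorem 2.** *Let $A=2$, let $S$ be sufficiently large, and let $H$ and $\epsilon$ be as in Theorem 1. There are $r$, $p$ and a sparse class on which every $\epsilon$-calibrated fixed loss has cost $\Omega(S^{3/2})$ with a generative model.*

The proof is in Appendix A. It moves the coin means by a random walk, holding still those that the learner would sample heavily at the current point. The freezing is reminiscent of partial coloring in discrepancy theory [15]. A learner with $n$ samples forces the Jensen gap of this walk to be $O(1+n/\sqrt S)$. Revealing the same walk one coin at a time exposes $\Omega(S)$ policy changes.

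## 5 SAMPLE COMPLEXITY OF A GIBBS LOSS

We now show that Theorem 1 is tight even for dense models. The log-loss is wasteful there because it asks for each row in full. Our loss only asks that a model correctly predict its own optimal value function.

**Theorem 3.** *For every $r$ and $\epsilon\in(0,1)$, there is a convex fixed loss that is $\epsilon$-calibrated on the class of all kernels, for every $p$, and has cost $\tilde O(S^2A^2H^8/\epsilon^4)$ under parallel sampling.*

This is a statistical statement. The decision set is infinite-dimensional, and we have not optimized the dependence on $H$ and $\epsilon$.

Set

$$\eta=\frac{\epsilon}{2H^2},\qquad\kappa=\frac{\eta^2}8,\qquad\beta=\frac{2(4+\log 4K)}{\eta^2}.$$

A *word* $\omega$ is a finite sequence of letters $(i,\sigma)$, where $i$ is a pair and $\sigma=\pm1$. Each word defines a kernel $Q_\omega$, with optimal value function $v_\omega$, as follows. The empty word has uniform rows. Appending $(i,\sigma)$ to $\omega$ changes only row $i$, to

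$$(1-\kappa)\,\frac{Q_\omega(s'|i)\,e^{\sigma\eta v_\omega(s')}}{\sum_{s''}Q_\omega(s''|i)\,e^{\sigma\eta v_\omega(s'')}}+\frac\kappa S .$$

All entries of $Q_\omega$ are at least $\kappa/S$. A letter need not specify the direction of its update, because the preceding letters determine $v_\omega$.

The weights $x_0(\omega)=\frac12(4K)^{-|\omega|}$ sum to one. Let $\mathcal X$ be the set of distributions $x$ over words with $\mathrm{KL}(x\|x_0)<\infty$, and define

$$\ell(x;s,a,s')=-\beta\,\mathbb E_{\omega\sim x}\log Q_\omega(s'|s,a)+\frac1K\mathrm{KL}(x\|x_0).$$

Let $q_\omega=(1-\gamma)r+\gamma Q_\omega v_\omega$. The policy $\pi_x$ is greedy for a coordinatewise median of $q_\omega$ under $\omega\sim x$.

### 5.1 Proof of Theorem 3

Write $c_P(\omega)=-\sum_i\mathbb E_{s'\sim P(\cdot|i)}\log Q_\omega(s'|i)$. The risk is minimized by $x_P\propto x_0e^{-\beta c_P}$, and $e_P(x)=\mathrm{KL}(x\|x_P)$.

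**Calibration.** Call $\omega$ *accurate* if $\|(P-Q_\omega)v_\omega\|_\infty\le\eta$. If $\omega$ is inaccurate, some letter $(i,\sigma)$ satisfies $\sigma[(P-Q_\omega)v_\omega]_i>\eta$. Append it to obtain $\omega'$. Hoeffding's lemma, applied to the normalizer, gives

$$c_P(\omega')-c_P(\omega)\le-\log(1-\kappa)-\sigma\eta[(P-Q_\omega)v_\omega]_i+\frac{\eta^2}8\le-\frac{\eta^2}2 .$$

Therefore

$$x_P(\omega')\ge \frac{e^{\beta\eta^2/2}}{4K}\,x_P(\omega)=e^4x_P(\omega).$$

The map $\omega\mapsto\omega'$ is injective, so the set $U$ of inaccurate words has $x_P(U)\le e^{-4}$.

Suppose $e_P(x)\le1$. Data processing gives $1\ge4x(U)-\log2$, so $x(U)<\frac12$.

For an accurate word, $q_\omega$ has Bellman residual at most $\eta$ in the true model, so $\|q_\omega-q^*\|_\infty\le H\eta$. Accurate words carry more than half of the mass, so the median obeys the same bound. Its greedy policy loses at most $2H^2\eta=\epsilon$ from every state.

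**Cost.** The learner returns $\hat x=x_{\hat P}$, where $\hat P$ is the empirical kernel. We use the stability argument of Bousquet and Elisseeff [16].

For a transition $y=(i,s')$, let $h_y(\omega)=-\beta\log Q_\omega(s'|i)$. This lies in $[0,R]$, where $R=\beta\log(S/\kappa)$.

Replace one observed transition $y$ by an independent draw $y'$ from the same row, and let $\hat x'$ be the new output. By Pinsker's inequality,

$$\|\hat x-\hat x'\|_1^2\le\mathrm{KL}(\hat x\|\hat x')+\mathrm{KL}(\hat x'\|\hat x)=\frac1m\langle\hat x-\hat x',h_{y'}-h_y\rangle\le\frac Rm\|\hat x-\hat x'\|_1 .$$

So $\|\hat x-\hat x'\|_1\le R/m$. By exchangeability,

$$\mathbb E\langle\hat x,h_{y'}-h_y\rangle=\mathbb E\langle\hat x-\hat x',h_{y'}\rangle\le R^2/m.$$

Summing over the $mK$ transitions, each with weight $1/m$, gives $\mathbb E[f_P(\hat x)-f_{\hat P}(\hat x)]\le KR^2/m$. Also, $\mathbb Ef_{\hat P}(\hat x)\le\mathbb Ef_{\hat P}(x_P)=f_P(x_P)$.

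Thus $\mathbb E\,e_P(\hat x)\le KR^2/m$. Taking $m=\lceil4KR^2\rceil$ proves the theorem, since $R=\tilde O(H^4/\epsilon^2)$. ∎

### 5.2 Extension to Two Transitions

The lower bounds use two restrictions: the loss is fixed, and it sees one transition at a time. Removing either one restores the linear rate, on the same class and with the same data.

**Proposition 1.** *On any sparse class, $O(KH^2\log(2K)/\epsilon^2)$ parallel samples suffice for each of the following.*

1. *Finding a decision with $\mathbb E\,r_{ep}(\hat x)\le\epsilon/4$ in the online reduction.*
2. *Attaining expected excess risk at most $1/4$ for an $\epsilon$-calibrated fixed loss on two independent transitions, that is, one whose risk is quadratic in $P$.*

The proof is in Appendix B. Together with Theorem 1, it puts a price on the double-sampling problem: for fixed losses under parallel sampling, a second independent transition saves a factor of $SA$, up to logarithms.

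## 6 CONCLUSION

The dependence of the loss on the learner's decision is essential to the sample efficiency of the reduction in [1]. Under parallel sampling, the best fixed loss on single transitions has cost $\tilde\Theta(S^2A^2)$.

With a generative model and two actions, we have shown that the exponent of $S$ lies between $3/2$ and $2$, but we have not determined it. The optimal dependence on $H$ and $\epsilon$ is also open, as is the existence of an efficiently minimizable loss that matches Theorem 3.

# Appendix

## A Proof of Theorem 2

Use the selector and the $N$ unmodified arms of Section 4.1, with means $z\in\mathcal Z=[-\frac12,\frac12]^{2N}$. Each query either tosses one coin or carries no information.

Fix a calibrated loss and a learner that makes at most $n$ queries and has $\mathbb E\,e_z(\hat x)\le\frac14$ on $\mathcal Z$. Let $m_i(z)$ be its expected number of tosses of coin $i$ under $z$. Coin $i$ is *light* at $z$ if $m_i(z)\le100n/N$. At most $N/100$ coins are not light.

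### A.1 Second Differences

Write $D(z;\Delta)=G(z+\Delta)+G(z-\Delta)-2G(z)$.

**Lemma 4.** *Let $z\pm\Delta\in\mathcal Z$.*

1. *If $\sum_im_i(z)\Delta_i^2\le\frac1{12}$, then $D(z;\Delta)\le2$.*
2. *In all cases, $D(z;\Delta)\le48n\|\Delta\|_\infty^2+4$.*

*Proof.* The KL divergence between coins with means $u,u'\in[-\frac12,\frac12]$ is at most $\frac43(u-u')^2$. By the chain rule, the divergence of the transcript law under $z$ from that under $z\pm\Delta$ is at most $\frac19$. By Pinsker's inequality, the laws under $z+\Delta$ and $z-\Delta$ are within total variation $2/\sqrt{18}<\frac12$.

Under each of these two models, the output has excess risk at most $1$ with probability at least $\frac34$. So some $x$ has excess risk at most $1$ in both. Identity (2) gives part 1.

For part 2, assume $\Delta\ne0$ and let $J=\lceil\sqrt{12n}\,\|\Delta\|_\infty\rceil$. Part 1 applies to the step $\Delta/J$ at each point below, so

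$$D(z;\Delta)=\sum_{|j|<J}(J-|j|)\,D\!\left(z+\tfrac jJ\Delta;\tfrac1J\Delta\right)\le2J^2\le48n\|\Delta\|_\infty^2+4.\qquad∎$$

### A.2 One Step in the Light Coins

Let $\rho=1/(2L)$, where $L$ is the least positive integer such that

$$k:=n\rho^2\le\sqrt N/125.$$

Then $L^2\le2+63n/\sqrt N$.

**Lemma 5.** *Let $I$ be a set of coins that are light at $z\in\mathcal Z$ and satisfy $|z_i|\le\frac12-\rho$. Let $\sigma$ have independent uniform signs on $I$ and zeros elsewhere. Then $\mathbb E\,G(z+\rho\sigma)-G(z)\le25$.*

*Proof.* Run the learner on $z+\rho\sigma$, and let $\bar\sigma$ be the posterior mean of $\sigma$. By Lemma 2,

$$\mathbb E\,G(z+\rho\sigma)\le\mathbb E\,G(z+\rho\bar\sigma)+\tfrac14.\tag{4}$$

We show that $\bar\sigma$ is usually short. Even under adaptive sampling, the likelihood factorizes over coins. So at all times $\bar\sigma_i=\tanh(\Lambda_i/2)$, where $\Lambda_i$ is the log-likelihood ratio of coin $i$.

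A toss of coin $i\in I$ changes $\Lambda_i$ by at most $4\rho$. It therefore changes $\bar\sigma_i$ by a martingale increment $\zeta$ with $|\zeta|\le2\rho$, and changes $\|\bar\sigma\|_2^2$ by $2\bar\sigma_i\zeta+\zeta^2$. Hoeffding's lemma gives $\mathbb E\exp\|\bar\sigma\|_2^2\le\exp(12n\rho^2)$. Hence

$$\Pr[\|\bar\sigma\|_2^2>13k]\le e^{-k}.$$

Outside this event, lightness gives $\sum_im_i(z)\rho^2\bar\sigma_i^2\le1300k^2/N\le\frac1{12}$.

Since $\mathbb E\bar\sigma=0$, Jensen's inequality gives $\mathbb E\,G(z-\rho\bar\sigma)\ge G(z)$. Using both parts of Lemma 4,

$$\mathbb E\,G(z+\rho\bar\sigma)-G(z)\le\mathbb E\,D(z;\rho\bar\sigma)\le2+e^{-k}(48k+4)\le24.$$

Combining this with (4) proves the lemma. ∎

### A.3 The Frozen Walk

Give each coin its own independent *stream* of uniform signs. The stream defines a walk from $0$ with step $\rho$, which ends on reaching $\pm\frac12$. Its expected length is $L^2$.

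In each arm, coin $w$ is *active* until its walk ends. Then coin $u$ is active until its walk ends, after which the arm is *finished*.

Start from $z=0$. In each round, every active coin that is light at the current $z$ takes its next step. Halt when at most $N/50$ arms are unfinished, and call the final point $\xi$.

Each round moves at least $N/100$ coins, and the expected total number of steps is at most $2NL^2$. So the expected number of rounds is at most $200L^2$. Lemma 5 applies to each round given the past. Since $G$ is bounded, optional stopping gives

$$\mathbb E\,G(\xi)-G(0)\le5000L^2.\tag{5}$$

### A.4 Counting Policy Changes

Let $\mathcal F_j$ be generated by both streams of every arm before $j$, together with the stream of $u_j$. Set $\xi^{(j)}=\mathbb E[\xi\mid\mathcal F_j]$. Then $0,\xi^{(1)},\dots,\xi^{(N)},\xi$ is a martingale.

Call $j$ *good* if $\Pr[\text{arm }j\text{ is unfinished at halting}\mid\mathcal F_j]\le\frac1{10}$. We claim that if $j$ is good, then arm $j$ leads at $\xi^{(j)}$.

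**Unrevealed coins.** Fix all streams but one. Whether the remaining coin takes step $t+1$ depends only on its first $t$ signs. Its final position is therefore a stopped bounded martingale, with conditional mean zero. So in $\xi^{(j)}$, coin $w_j$ and all coins of later arms equal $0$. In particular, later arms have score $0$.

**Arm $j$.** The endpoint $\pm\frac12$ of the walk of $u_j$ is $\mathcal F_j$-measurable. If $j$ is good, this endpoint is reached with conditional probability at least $0.9$. So $|u_j|\ge0.4$ in $\xi^{(j)}$, and the score is at least $0.16$.

**Earlier arms.** For such an arm, let $\lambda$ be the conditional probability that the walk of $w$ has ended at halting. Its endpoint is $\mathcal F_j$-measurable, so $|w|\ge(\lambda-\frac12)_+$ in $\xi^{(j)}$. Coin $u$ stays at $0$ until that walk ends, so $|u|\le\lambda/2$. The score is at most

$$\max_{\lambda\in[0,1]}\ \left\{\frac{\lambda^2}4-\left(\lambda-\tfrac12\right)_+^2\right\}=\frac1{12}.$$

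By (3), the entry value of a good arm $j$ exceeds all others by at least $\frac18(0.16-\frac1{12})>4\epsilon$. This proves the claim.

At most $N/50$ arms are unfinished at halting. By Markov's inequality, the expected number of indices that are not good is at most $N/5$. Whenever $j$ and $j+1$ are both good, the kernels at $\xi^{(j)}$ and $\xi^{(j+1)}$ conflict. Lemma 1 gives

$$\mathbb E\,G(\xi)-G(0)\ge N-1-\tfrac25N.$$

Comparing with (5),

$$\tfrac35N-1\le5000\left(2+63n/\sqrt N\right).$$

For large $N$, this gives $n=\Omega(N^{3/2})=\Omega(S^{3/2})$. ∎

## B Proof of Proposition 1

Let $\Gamma_i$ be the known successor set of pair $i$. Let $\hat P$ be the empirical kernel from $m$ samples per pair, and put $\delta=\max_i\|\hat P(\cdot|i)-P(\cdot|i)\|_1$. Since $|\Gamma_i|\le3$, Hoeffding's inequality and a union bound give $\mathbb E\delta^2=O(\log(2K)/m)$. Choose $m=O(H^2\log(2K)/\epsilon^2)$ so that

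$$\mathbb E(H\delta/\epsilon)^2\le10^{-4}.$$

**Part 1.** The Lagrangians of $P$ and $\hat P$ differ by at most $H\delta$ at every decision. An exact saddle point for $\hat P$ therefore has $r_{ep}\le2H\delta$, and $\mathbb E[2H\delta]\le\epsilon/4$.

**Part 2.** A decision is $x=(\mu,\nu)$, where $\mu$ is a distribution over pairs and $\nu$ is a distribution over states with full support. Its policy is $\pi_\mu$. Define

$$W_P(x)=r^\top\mu-\frac4\epsilon\sum_s\frac{b_\mu(s)^2}{\nu(s)},\qquad f_P=-\frac2\epsilon W_P .$$

Each $b_\mu(s)$ is a sum of expectations over single transitions. So $f_P$ is a sum of expectations over two independent transitions.

By Cauchy–Schwarz and the AM–GM inequality,

$$\|b_\mu\|_1\le\frac4\epsilon\sum_s\frac{b_\mu(s)^2}{\nu(s)}+\frac\epsilon{16}.$$

By (1), $V^{\pi_\mu}(p)\ge r^\top\mu-\|b_\mu\|_1$. Hence $W_P(x)\le V^{\pi_\mu}(p)+\epsilon/16$. Since $b_{\mu^*}=0$, it follows that

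$$V^*(p)\le\sup W_P\le V^*(p)+\epsilon/16.$$

If $e_P(x)\le1$, then $V^{\pi_\mu}(p)\ge V^*(p)-\frac\epsilon2-\frac\epsilon{16}$. So the loss is calibrated.

The learner takes an optimal occupancy measure $\hat\mu$ of $\hat P$. The function $\phi(s)=\sum_{i:s\in\Gamma_i}\hat\mu_i$ has total mass at most $3$, so there is a full-support distribution $\hat\nu\ge\phi/4$.

Because $\hat\mu$ is balanced under $\hat P$, we have $|b_{\hat\mu}(s)|\le H\delta\,\phi(s)$. Therefore $\sum_sb_{\hat\mu}(s)^2/\hat\nu(s)\le12H^2\delta^2$. Comparing the saddle values of the two Lagrangians gives $r^\top\hat\mu\ge V^*(p)-H\delta$. Altogether,

$$e_P(\hat\mu,\hat\nu)\le\frac18+\frac{2H\delta}\epsilon+\frac{96H^2\delta^2}{\epsilon^2},$$

and the right side has expectation at most $\frac14$. ∎
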